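\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip}
\newcommand{\Trim}{\operatorname{Trim}}
\newcommand{\Ext}{\operatorname{Ext}}

\title{Finite-Range Flocking in Three Dimensions\\ Is PSPACE-Hard to Predict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that it is PSPACE-hard to decide, from rational initial positions and velocities in $\mathbb{R}^3$, whether $n$ birds that average their velocities over a finite range converge to a common velocity. This holds for the Cucker--Smale differential equation with identical birds and any fixed Lipschitz kernel that is positive within range and vanishes at a polynomial rate at its boundary. It also holds in discrete time with a sharp cutoff, either with pair-dependent weights in $\{\frac14,\frac18,\frac1{8n}\}$ or with a single, exponentially small weight. The proof makes the birds evaluate a quantified Boolean formula by way of an intermediate dynamics, {\em contact systems}. We also show that, with fixed pair-dependent weights of $O(\log n)$ bits, the network can switch $n^{\Omega(n)}$ times, even under hysteresis of threshold up to $n^{-n}$. This matches the upper bound that Chazelle derived from the $s$-energy.
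\end{abstract}

\section{Introduction}

In the standard models of flocking, each bird steers its velocity toward those of its neighbors~\cite{CS,JLM,Vicsek}. The basic question is which initial conditions lead to a common velocity. Many sufficient conditions are known~\cite{CS,HaLiu,JLM}, and for the Cucker--Smale equation on a line the outcome can be read off the initial data~\cite{HKPZ}. In space, the difficulty is that the motion keeps rewiring the network that drives it. Chazelle's {\em $s$-energy}~\cite{total,sharp,CK} limits how often this can happen: his sharp bound on it implies that the network of $n$ birds switches at most $n^{O(n)}$ times~\cite[\S4.3]{sharp}. That argument, however, lets an adversary choose the networks. One could hope that birds, whose networks are dictated by geometry, are far easier to predict.

We show that they are not. Birds can carry out an arbitrary polynomial-space computation and flock or disperse according to its outcome. Moreover, the bound of $n^{O(n)}$ is tight for the class of weights allowed in~\cite{sharp}.

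A small example shows where the computing power comes from. Let birds fly on a vertical line without passing one another, and let two birds at distance $r$ pull their velocities together at a rate $\psi(r)$ that vanishes for $r\geq R$. Put $\Phi(s)=\int_0^s\psi(R-r)\,dr$. Differentiation shows that the velocity of a bird is a constant, plus a term $\Phi(R-r)$ for each neighbor below it, minus such a term for each neighbor above it. Hence a bird that starts alone recovers its initial velocity whenever it is alone again, however much it has been jostled in between. If it starts by descending slowly, it acts like a weight that can be lifted and dropped any number of times, and that always falls at the same speed. It is a reusable timer, and we build our circuits out of such timers.

\paragraph{The discrete model.}
Bird $i$ has position $x_i(t)$ and velocity $v_i(t)$ in $\mathbb{R}^3$. The network $g_t$ joins any two birds at distance at most $R$; we choose the unit of length so that $R=6/5$. For $t=0,1,\ldots$,
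\begin{equation}\label{disc}
v_i(t+1)=v_i(t)+\sum_{j:\,(i,j)\in g_t}a_{ij}\bigl(v_j(t)-v_i(t)\bigr),
\qquad x_i(t+1)=x_i(t)+v_i(t+1).
\end{equation}
The weights $a_{ij}>0$ do not depend on time and satisfy $\sum_{j\neq i}a_{ij}<1$. A {\em switch} is a step at which $g_t$ changes. The network can oscillate forever~\cite{birds}, so upper bounds on the number of switches assume {\em hysteresis}: an edge survives any step during which its length changes by less than a threshold, of the form $n^{-bn^2}$ in~\cite{sharp}. Our model has no hysteresis unless we say so.

\paragraph{The continuous model.}
The Cucker--Smale equation is\footnote{The customary factor of $1/n$ in front of the sum can be absorbed by rescaling time and velocities.}
\begin{equation}\label{cont}
\dot x_i=v_i,\qquad \dot v_i=\sum_j\psi\bigl(|x_i-x_j|\bigr)(v_j-v_i).
\end{equation}
We call $\psi$ a {\em finite-range kernel} if it is Lipschitz, vanishes on $[R,\infty)$, and satisfies $c_1(R-r)^\alpha\leq\psi(r)\leq c_2(R-r)^\alpha$ on $[0,R]$, for some $c_1,c_2>0$ and $\alpha\geq1$. The network is defined as before. Constants in this paper may depend on $\psi$. In both models, the convex hull of the velocities never grows.

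\paragraph{The results.}
We say that the birds {\em flock} if their velocities have a common limit. Our main result is proved in \S\S\ref{sec:contact}--\ref{sec:appl}.

\begin{theorem}\label{hard}
Given rational initial positions and velocities in $\mathbb{R}^3$, written in binary, it is PSPACE-hard to decide whether the birds flock, in each of the following settings:
\begin{itemize}
\item[(a)] the continuous model, for any fixed finite-range kernel;
\item[(b)] the discrete model, with weights $a_{ij}\in\{\frac14,\frac18,\frac1{8n}\}$ given in the input;
\item[(c)] the discrete model, with all weights equal to one number $\rho$ given in binary.
\end{itemize}
\end{theorem}

The precise definition of flocking does not matter. In our instances, either the velocities align exponentially fast and the network is eventually connected forever, or one bird flies off with a horizontal velocity that no other bird has. The next theorem is proved in \S\ref{sec:lb}.

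\begin{theorem}\label{switches}
(a) In the discrete model with weights in $\{\frac14,\frac1{4n}\}$, there are $n$ birds in the plane whose network switches $n^{\Omega(n)}$ times. This holds without hysteresis and with any hysteresis threshold up to $n^{-n}$.

\noindent
(b) There are $n$ identical birds in $\mathbb{R}^3$, two of which meet and separate $2^{\Omega(n)}$ times. This holds in the continuous model for any finite-range kernel, and in the discrete model for any common weight $\rho\leq2^{-cn^2}$, where $c$ is a constant.
\end{theorem}

Some comments on scope and on earlier work are in order.

\begin{enumerate}
\item
Unless $\mathrm{P}=\mathrm{PSPACE}$, no necessary and sufficient condition for flocking in these models can be checked in polynomial time. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no system of short, efficiently verifiable certificates, such as Lyapunov functions, covers all the instances that flock.

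\item
Chazelle proved that the network can take a tower-of-twos number of steps to settle~\cite{birds,bits}. His slow orbits consist of a few merges separated by long waits. He also showed that influence systems are Turing-complete when the networks are directed and the rule producing them can be programmed~\cite{influence}. Here the networks are undirected and determined by distance alone. We know of no earlier hardness result for flocking, nor of a superpolynomial lower bound on the number of switches under hysteresis.

\item
We borrow several ideas. The conservation law in the example above is the first-order reduction used on the line by Ha, Kim, Park, and Zhang~\cite{HKPZ}. Holding an agent still by means of a mirror copy is the symmetrization of~\cite{total}. Nested scales that double a count go back to Klee and Minty~\cite{KM}, and the passage from long paths to PSPACE-hardness has precedents for the simplex method~\cite{APR,FS}. Theorem~\ref{switches}(b) is a counterpart of the exponential collision bounds for hard balls~\cite{BI,Qiu}.

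\item
The hard instances have exponentially small velocities, encoded in polynomially many bits, and in case (c) the weight $\rho$ is exponentially small too. We do not claim that the problem belongs to PSPACE. Theorems~\ref{hard}(b) and~\ref{switches}(a) use weights that depend on both $i$ and $j$, which~\cite{sharp} allows but~\cite{birds} does not. We leave open the equal-neighbor rule $a_{ij}=1/(1+\deg i)$, kernels of infinite range, and hardness in the plane.
\end{enumerate}

\section{Contact Systems}\label{sec:contact}

A {\em contact system} consists of bodies $0,\ldots,m$, with $m\geq1$, and an integer horizon $H\geq1$. Body $k$ has an initial height $y_k(0)$ and a fall rate $w_k>0$. Certain pairs $\{i,k\}$, possibly with $i=k$, are {\em contacts} and carry a threshold $b_{ik}=b_{ki}$. We require that
\begin{equation}\label{small}
w_kH\leq\tfrac1{100}\qquad\text{and}\qquad 0\leq y_i(0)+y_k(0)-b_{ik}\leq\tfrac1{100}
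\end{equation}
for all bodies and contacts. An {\em $\eps$-orbit} consists of continuous, piecewise $C^1$ heights $y_k(\tau)$ and of forces $f_{ik}(\tau)=f_{ki}(\tau)\geq0$, one per contact, such that, on $[0,H]$,
\begin{align}
&y_k'=-w_k+\textstyle\sum_i f_{ik},\tag{C1}\\
&y_i+y_k\geq b_{ik}-\eps,\tag{C2}\\
&f_{ik}\leq\eps\quad\text{whenever}\quad y_i+y_k>b_{ik}+\eps.\tag{C3}
\end{align}
Derivatives are taken from the right. A contact is {\em slack} when the premise of (C3) holds. Thus the bodies fall at their own rates, except that two bodies in contact cannot both be too low. We now arrange birds so that they follow such an orbit, with $T$ units of their time for each unit of $\tau$.

\paragraph{The layout.}
Fix an integer $B\geq1$ with $|i-k|\leq B$ for every contact, and an integer $L\geq0$. Body $k$ is represented by an {\em upper bar}: a row of $N=4B+1$ birds, called {\em heads}, at the points $(2k,j,0.7)$, for all integers $j$ with $|j-2k|\leq2B$. For each contact $\{i,k\}$, we lower the head with $j=2i$ to the altitude
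$$\tfrac12\bigl(R+y_i(0)+y_k(0)-b_{ik}\bigr).$$
A head at $(2k,j,z)$ carries a {\em tail} of $L$ birds, at $(2k+\frac12(-1)^j,\,j,\,z+l)$ for $l=1,\ldots,L$. Tails are part of the bar. All the birds of upper bar $k$ start with velocity $(0,0,-w_k/T)$. The {\em lower bar} $k$ is the image of the upper one, velocities included, under the rotation $(x,y,z)\mapsto(y,x,-z)$.

The upper and lower bars form a crossbar. For each contact $\{i,k\}$, a head of upper bar $k$ lies directly above a head of lower bar $i$, at a distance close to $R$; we call these two birds a {\em contact pair}. Consecutive heads of a bar, and consecutive birds along a head and its tail, are at distance less than $1.12$. All remaining pairs are at distance at least $1.4$. The motion is vertical and, by~(\ref{small}), no bird moves by more than $1/100$ before time $HT$. Until then each bar stays connected, only the edges of contact pairs can switch, and there are at most $2n$ edges. Here $n\geq20$ is the number of birds, including any isolated ones added later.

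\paragraph{The weights.}
In the continuous model we take $L=0$, give every bird the {\em mass} $\mu_i=1$, and put $\delta=T^{-1/(\alpha+1)}$.

In the discrete model, fix $\rho\leq\frac1{8n}$. Number a head $0$ and its tail $1,\ldots,L$. Bird $l$ gives weight $1/4$ to bird $l+1$ and weight $1/8$ to bird $l-1$, when they exist. All other weights equal $\rho$, so the birds are identical if $L=0$. We give bird $l$ the mass $2^l/\rho$. A head and its tail have total mass $M=(2^{L+1}-1)/\rho$, and we put $\delta=1/M$ and $T=\lceil M^2\rceil$.

In both models the dynamics preserves the rotational symmetry. Let $u_i$ be $T$ times a fixed coordinate of $v_i$, by default the vertical one, so that $|u_i|\leq1$. In the discrete model, $\mu_ia_{ij}=\mu_ja_{ji}\geq1$ on every edge. Momentum is therefore conserved, and the transition matrix $P$ is self-adjoint for the inner product weighted by the masses. Its diagonal is at least $1/2$, so its spectrum lies in $[0,1]$ and $I-P^2\succeq I-P$. For any constant $c$, the quantity $E=\sum_i\mu_i(u_i-c)^2$ thus obeys the first of the following relations; the second is its continuous analogue:
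\begin{equation}\label{energy}
E(t)-E(t+1)\geq\sum_{\text{edges}}(u_i-u_j)^2,
\qquad
-\dot E=2\sum_{\text{edges}}\psi\bigl(|x_i-x_j|\bigr)(u_i-u_j)^2 .
\end{equation}

Put $\eps=16n\sqrt{H\delta}$ in the discrete model and $\eps=\delta^{1/(\alpha+4)}$ in the continuous one. In the continuous model, an edge is {\em firm} if its length is at most $R-\eps\delta$; in the discrete model, all edges are firm. Let $e$ be the sum of $|u_i-u_j|$ over the firm edges. Finally, let $y_k(\tau)-y_k(0)$ be the vertical displacement of the mass center of upper bar $k$ at time $\tau T$. In the discrete model, we interpolate $y_k$ linearly and evaluate all other quantities at step $\lfloor\tau T\rfloor$.

\begin{theorem}\label{realize}
In the continuous model, assume that $T\geq(nH)^C$ for a large constant $C$. In both models, the functions $y_k$ form an $\eps$-orbit with forces $f_{ik}\leq2$. Moreover:
\begin{itemize}
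\item[(i)] $\int_0^He\,d\tau\leq\eps/5$, and the displacement of each bird is within $\eps/5$ of that of its bar;
\item[(ii)] the edge of a slack contact is absent, and $f_{ik}\leq\eps$ unless the edge is present and firm;
\item[(iii)] if $f_{ik}\geq2\eps$, then the edge has length at most $R-\Omega(\delta f_{ik})$.
\end{itemize}
\end{theorem}

\proof
Consider the contact pair between upper bar $k$ and lower bar $i$. Let $R+\gamma$ be its length, let $\gamma^-=\max\{0,-\gamma\}$, and let $\Delta$ be the value of $u$ at the upper head minus its value at the lower one. Define $f_{ik}$ as the momentum that upper bar $k$ has received so far through this pair, divided by the mass of the bar. Then (C1) holds, and $f_{ik}=f_{ki}$ by symmetry. Once the forces are known to be nonnegative, (C1) also gives $f_{ik}\leq2$.

\medskip\noindent
$\bullet$ {\em The continuous model.}
Since $\Delta=T\dot\gamma$ and $\gamma(0)\geq0$, integrating $-\psi(R+\gamma)\Delta$ gives
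$$f_{ik}=\frac TN\,\Phi(\gamma^-)=\Theta\Bigl(\frac1N(\gamma^-/\delta)^{\alpha+1}\Bigr).$$
This shows that $f_{ik}\geq0$, that $\gamma^-=O(N\delta)\leq\eps/5$, that $f_{ik}=O(\eps^2)\leq\eps$ if the edge is not firm, and that (iii) holds. Firm edges have $\psi=\Omega(\eps^\alpha\delta^\alpha)$. By~(\ref{energy}), Cauchy--Schwarz, and $T\delta^\alpha=1/\delta$,
$$\frac1T\int_0^{HT}e\,dt=O\bigl(n\sqrt{H\delta/\eps^{\alpha}}\,\bigr)=O\bigl(n\sqrt H\,\eps^2\bigr)\leq\eps/5 .$$

\noindent
$\bullet$ {\em The discrete model.}
The total mass is at most $nM$ and $HT+1\leq4HM^2$. By~(\ref{energy}) and Cauchy--Schwarz,
\begin{equation}\label{sume}
\sum_{t=0}^{HT}e(t)\leq3nM\sqrt{HM}\leq\eps T/5 .
\end{equation}
We have $\Delta(t)=T(\gamma(t)-\gamma(t-1))$. We use this identity to define $\gamma(-1)$, which is positive because $\Delta(0)<0$. Summing it since the last time $\gamma$ was positive gives $\gamma^-\leq\eps/5$, by~(\ref{sume}).

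A run of consecutive steps $t_0,\ldots,t_1$ during which the edge is present transfers the momentum $T\gamma(t_0-1)-T\gamma(t_1)$. If the edge appears at $t_0$, the first term lies between $0$ and $|\Delta(t_0)|$. If it disappears at $t_1+1$, the second term lies between $0$ and $|\Delta(t_1+1)|$. Hence
\begin{equation}\label{leak}
0\leq NMf_{ik}-T\gamma^-\leq\sum_{t\text{ a switch of this edge}}|\Delta(t)| .
\end{equation}
The conservation law thus leaks at every switch, and we have no useful bound on the number of switches. Instead, we use the total variation $\|h\|=\sum_{t=0}^{HT}|h(t)-h(t-1)|$, with the convention $h(-1)=0$. The sign of $\Delta$ alternates from one switch to the next, so the right-hand side of~(\ref{leak}) is at most $\|\Delta\|\leq2V$, where $V$ is the maximum of $\|u\|$ over all heads. For the same reason, the sequence equal to $\Delta$ when the edge is present and to $0$ otherwise has total variation at most $2\|\Delta\|\leq4V$.

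Take a head that attains $V$, and let $u_0,\ldots,u_L$ be the values of $u$ along it and its tail. Let $\phi$ be the sum of $u-u_0$ over the adjacent heads. At most two of these lie in the same bar and at most one across a contact, so $\|\phi\|\leq8V$. The mass-weighted mean $\bar u$ of $u_0,\ldots,u_L$ changes by $\phi(t)/M$ at step $t$; hence $\|\bar u\|\leq4n\sqrt{HM}$, by~(\ref{sume}). Put $d_l=u_l-u_{l+1}$ for $0\leq l<L$, together with $d_L=0$ and $d_{-1}=8\rho\phi$. For $0\leq l<L$, we have $d_l(0)=0$ and
$$d_l(t+1)=\tfrac58d_l(t)+\tfrac14d_{l+1}(t)+\tfrac18d_{l-1}(t),$$
so that $3\|d_l\|\leq2\|d_{l+1}\|+\|d_{l-1}\|$. By downward induction, $\|d_l\|\leq\frac12\|d_{l-1}\|$. Since $u_0-\bar u$ is a combination of $d_0,\ldots,d_{L-1}$ with coefficients in $[0,1]$,
$$\|u_0-\bar u\|\leq\|d_{-1}\|\leq64\rho V\leq V/2 .$$
Therefore $2V\leq16n\sqrt{HM}=\eps M$, and~(\ref{leak}) yields
$$0\leq f_{ik}-\frac{T\gamma^-}{NM}\leq\eps .$$
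This gives $f_{ik}\geq0$, part (iii), and $f_{ik}\leq\eps$ when the edge is absent.

\medskip
In both models, the values of $u$ within a bar differ by at most $e$, which completes (i). It follows that $\gamma$ is within $3\eps/5$ of $y_i+y_k-b_{ik}$, where we allow $\eps/5$ for the interpolation. Together with $\gamma\geq-\eps/5$, this gives (C2). It also shows that the edge of a slack contact is absent, which completes (ii) and gives (C3).
\proofend

\section{Computing with Contacts}\label{sec:circuit}

A {\em timed circuit} has gates $1,\ldots,m$. Gate $k$ has an integer delay $D_k\geq0$ and a set of inputs among the gates of smaller index. At each time $\tau\in\mathbb{R}$, it is on, off, or undefined. A gate without inputs is a {\em source}: it has $D_k\geq1$, and it is off for $\tau<D_k$ and on for $\tau>D_k$. Any other gate is

\begin{quote}
{\em off} at $\tau$ if some input is on at some time in $[\tau-D_k,\tau]$;\\
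{\em on} at $\tau$ if all its inputs are off throughout $[\tau-D_k,\tau]$.
\end{quote}

\noindent
In the remaining cases the gate is undefined; this records the places where a physical gate might flicker. By induction, the on-set and the off-set of a gate are finite unions of open intervals with integer or infinite endpoints. Gate $k$ is defined and constant for $\tau<1$, and also for $\tau>D_1+\cdots+D_k$.

Three ideas guide the construction.

\begin{itemize}
\item A gate is a body, and it is on when the body lies on the floor. An input that reaches the floor lifts the body to a height from which it needs time about $D_k$ to fall.
\item Each body is much weaker than the preceding ones and moves over a much shorter range. Signals therefore travel in one direction only, although forces are reciprocal.
\item This rules out loops. To make up for it, we let time enumerate the truth assignments of a formula.
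\end{itemize}

\subsection{From circuits to contact systems}

Fix a horizon $H$ at least as large as every delay, and put
$$\theta=\frac1{10m},\qquad\kappa=\frac\theta{100H},\qquad w_k=\kappa^{k+1},\qquad A_k=(D_k+2\theta)w_k .$$
These choices ensure that
\begin{equation}\label{scales}
\sum_{l>k}w_l\leq2\kappa w_k\qquad\text{and}\qquad\sum_{l>k}A_l\leq4H\kappa w_k=\theta w_k/25 .
\end{equation}
For each input $i$ of gate $k$, we create the contact $\{i,k\}$ with threshold $A_k$. Each body $k\geq0$ also has a {\em floor}, which is a contact with threshold $0$. In the {\em free} version of the system the floor of $k$ is $\{k,k\}$, and in the {\em grounded} version it is $\{0,k\}$. We set $y_0(0)=0$. For $k\geq1$, we set $y_k(0)=0$ if gate $k$ is on at time $0$, and $y_k(0)=A_k$ otherwise. A gate and one of its inputs are never both on, so~(\ref{small}) holds.

Consider an $\eps$-orbit of either version, with $\eps\leq w_m^C$ for a large constant $C$, and extend it by $y_k(\tau)=y_k(0)$ for $\tau<0$. Note that $1/w_m\geq mH$. We call body $k$ {\em low} if $y_k\leq\sqrt\eps$ and {\em high} if $y_k\geq\theta w_k$.

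\begin{theorem}\label{track}
Let $\tau\leq H$. If gate $k$ is on (resp.\ off) throughout $[\tau-4k\theta,\tau+4k\theta]$, then body $k$ is low (resp.\ high) at time $\tau$.
\end{theorem}

\proof
We first bound the resistance that weaker bodies can offer. Let $0\leq\tau_1<\tau_2\leq H$. Suppose that, during $(\tau_1,\tau_2)$, we have $y_k\geq0$ and the floor and input contacts of $k$ are slack. Every other contact of $k$ has the form $\{k,l\}$, with $l>k$. If there is a last time $\tau'\in[\tau_1,\tau_2]$ at which this contact is not slack, then $y_l(\tau')\leq b_{kl}+\eps$. Integrate (C1) for body $l$ up to $\tau'$, discard the other forces on $l$, and use (C3) after $\tau'$. Whether or not $\tau'$ exists, we obtain
$$\int_{\tau_1}^{\tau_2}f_{kl}\leq\bigl(b_{kl}-y_l(\tau_1)\bigr)^++w_l(\tau_2-\tau_1)+(H+1)\eps ,$$
where $x^+=\max\{x,0\}$. By (C1) for body $k$ and~(\ref{scales}),
\begin{equation}\label{descent}
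y_k(\tau_2)\leq y_k(\tau_1)+\sum_{l}\bigl(b_{kl}-y_l(\tau_1)\bigr)^+-(1-2\kappa)w_k(\tau_2-\tau_1)+O(mH\eps).
\end{equation}
By (C2), each term of the sum is at most $y_k(\tau_1)+\eps$.

Apply this to body $0$, whose floor is slack when $y_0>\eps$, starting from the last time at which $y_0=\eps$. We find that $-\eps\leq y_0\leq O(mH\eps)$ at all times. Hence there is a number $\zeta=O(mH\eps)$, with $\zeta\geq\eps$, such that $y_k\geq-\zeta$ for all $k$ and the floor of $k$ is slack whenever $y_k>\zeta$. If $k\geq1$ and $y_k>A_k+2\zeta$, then all the contacts of $k$ are slack and $y_k'<0$. Therefore
\begin{equation}\label{range}
-\zeta\leq y_k\leq A_k+2\zeta\qquad(k\geq1).
\end{equation}

\noindent
$\bullet$ {\em If an input of $k$ is low at $\tau_0$, then $k$ is high during $[\tau_0,\tau_0+D_k]$, up to the horizon.}
Indeed, $y_k(\tau_0)\geq A_k-2\sqrt\eps$ by (C2), and $y_k'\geq-w_k$. Likewise, a source is high until time $D_k$.

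\medskip\noindent
$\bullet$ {\em Let $\tau_0=\tau-D_k-3\theta$, and assume that $\tau_0\geq0$ if $k$ is a source. If all the inputs of $k$ are high during $[\tau_0,\tau]$, then $k$ is low at $\tau$.}
If $\tau_0<0$, the inputs are initially off, so $y_k(0)=0$. We may thus assume that $\tau>0$ and $y_k(\tau)>\zeta$. By~(\ref{scales}), the input contacts are slack during $J=[\tau_0^+,\tau]$. If $y_k\leq\zeta$ at some time in $J$, apply~(\ref{descent}) from the last such time: this gives $y_k(\tau)=O(m\zeta)\leq\sqrt\eps$, as claimed. Otherwise $\tau_0\geq0$, and we apply~(\ref{descent}) to all of $J$. By~(\ref{scales}) and~(\ref{range}),
$$y_k(\tau)\leq A_k+\tfrac1{25}\theta w_k-(1-2\kappa)(D_k+3\theta)w_k+O(m\zeta)\leq-\tfrac{23}{25}\theta w_k+O(m\zeta)<0,$$
which is a contradiction.

\medskip
These two rules prove the theorem for sources. For the other gates we use induction on $k$. Write $I=[\tau-4k\theta,\tau+4k\theta]$. If gate $k$ is on throughout $I$, then its inputs are off throughout $[\tau-D_k-4k\theta,\tau+4k\theta]$. Their bodies are then high during $[\tau-D_k-3\theta,\tau]$, and the second rule applies.

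Suppose now that gate $k$ is off throughout $I$. Its off-set is the union of the intervals $(a,b+D_k)$, where $(a,b)$ runs over the maximal on-intervals of the inputs. These have integer or infinite endpoints and $I$ has length less than $1$, so one of them contains $I$: take one that contains the integer point of $I$, if there is such a point. By induction, the corresponding input is low at $\tau_0=\min\{\tau,b-4k\theta\}$. Since $\tau-\tau_0\leq D_k$, the first rule applies.
\proofend

\subsection{Evaluating a quantified formula}

Let $F$ be a Boolean formula in $q$ variables. Label the $2^q$ leaves of a complete binary tree with the values of $F$, and label each internal node with the NOR of its two children. For even $q$, the root is the truth value of $\forall\exists\cdots\forall\exists\,F$, so computing it is PSPACE-complete~\cite{SM}.

\begin{lemma}\label{qbf}
One can construct in polynomial time a timed circuit, with delays $O(3^q)$, containing a gate $Q_0$ with the following behavior. It is off at all times if the root is false. If the root is true, it is on during a unit interval contained in $(1,\infty)$ and off outside the closure of that interval.
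\end{lemma}

\proof
Write $\mathrm{NOR}_D$ for a gate of delay $D$. Gates of delay $0$ provide $\neg,\vee,\wedge$, with the usual three-valued rules; for instance, a conjunction is off as soon as one argument is off. We say that a gate {\em displays} a family of open intervals with disjoint closures if it is on inside them and off outside their closures. If $S$ displays intervals $(a,b)$, then
\begin{itemize}
\item $\Trim_D(S)=\mathrm{NOR}_D(\neg S)$ displays the intervals $(a+D,b)$, provided their lengths $b-a$ exceed $D$;
\item $\Ext_D(S)=\neg\,\mathrm{NOR}_D(S)$ displays the intervals $(a,b+D)$, provided the gaps between the intervals $(a,b)$ exceed $D$.
\end{itemize}

Put $\ell_j=3^{q-j+1}$. From two sources, of delays $1$ and $1+\ell_0$, we obtain a gate $S_0$ that displays $(1,1+\ell_0)$. For $j=1,\ldots,q$, define
\begin{equation}\label{cantor}
Z_j=\Trim_{2\ell_j}(S_{j-1}),\qquad
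S_j=Z_j\vee\bigl(S_{j-1}\wedge\neg\Trim_{\ell_j}(S_{j-1})\bigr).
\end{equation}
The gate $Z_j$ displays the last third of each interval of $S_{j-1}$, and $S_j$ displays the first and last thirds. Thus $S_j$ displays stage $j$ of the Cantor construction: $2^j$ intervals of length $\ell_j$, separated by gaps of at least $\ell_j$. We identify them with the nodes at depth $j$ in the tree. With $c_j=q-j$, we define the {\em slot} of such a node $(a,b)$ as $(b+c_j-1,b+c_j)$. The slots at depth $j$ are displayed by
$$W_j=\Trim_{\ell_j+c_j-1}\bigl(\Ext_{c_j}(S_j)\bigr).$$
Finally, put
$$Q_q=W_q\wedge F\bigl(\Ext_1(Z_1),\ldots,\Ext_1(Z_q)\bigr),\qquad
Q_{j-1}=W_{j-1}\wedge\mathrm{NOR}_{\ell_{j-1}}(Q_j).$$

We claim that $Q_j$ displays the slots of the true nodes at depth $j$. On the closed slot of a leaf, each $\Ext_1(Z_j)$ is defined and equal to the $j$-th bit of the leaf. This settles the case $j=q$. Assume the claim for $j$, and let $\tau$ lie in the closed slot $[b+c_j,b+c_j+1]$ of a node $(a,b)$ at depth $j-1$. Then
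$$[a+c_j+1,\,b+c_j]\subseteq[\tau-\ell_{j-1},\tau]\subseteq[a+c_j,\,b+c_j+1].$$
The interval on the left contains the slots of both children. The one on the right misses all other closed slots at depth $j$, because the other nodes end before $a$ or after $b+3$. So $\mathrm{NOR}_{\ell_{j-1}}(Q_j)$ is defined at $\tau$ and equal to the label of the node. Since $W_{j-1}$ is off outside the closed slots, the claim holds for $j-1$.
\proofend

\section{Applications to Flocking}\label{sec:appl}

We now prove Theorem~\ref{hard}. So far we control the birds only up to a finite horizon, whereas flocking concerns infinite time. We bridge the gap with one more bird, which either misses the crossbar or is caught by it for good.

\subsection{The reduction}

Take the circuit of Lemma~\ref{qbf}, let $K-1$ be the sum of its delays, and put $H=K+6$. Append a last gate, $m=\mathrm{NOR}_H(Q_0)$; it is on at time $0$, so $y_m(0)=0$. Form the grounded contact system and lay it out as in \S\ref{sec:contact}, with $B=m$. The {\em perch} is the last head of upper bar $m$, at $(2m,4m,0.7)$. With $\beta=\theta w_m/2$, we add a {\em visitor} with position and velocity
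$$\bigl(2m-K-4,\ 4m,\ 0.7-R+\beta\bigr)\qquad\text{and}\qquad(1/T,0,0).$$
It has the mass of a head and, in the discrete model, all the weights involving it equal $\rho$. If undisturbed, it passes below the perch at $\tau=K+4$, and it is out of range for $\tau\leq K+2$. All the other birds of the crossbar start at distance at least $1.5$ from its line of flight. Until the visitor acquires an edge, the crossbar evolves as if it were alone.

We write $O^*(\cdot)$ to hide a factor bounded by a fixed polynomial in $n/w_m$. We choose the parameters so that $\delta\leq(w_m/n)^{C}$, for a large enough constant $C$. In case (a) of Theorem~\ref{hard}, we let $T$ be a large power of $2$. In case (c), we let $L=0$ and let $1/\rho$ be a large power of $2$. In case (b), we let $\rho=\frac1{8n}$; a polynomial value of $L$ then suffices, since $\delta\leq2^{-L}$ while $n$ is linear in $L$. As $\log(1/w_m)$ is polynomial in the size of the formula, the instance is rational and computable in polynomial time. Theorems~\ref{realize} and~\ref{track} apply, and $\delta^{-2}\leq T\leq\delta^{-O(1)}$.

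We show that {\em the birds flock if and only if the root is false}. This suffices because PSPACE is closed under complement.

Suppose that the root is true. Gate $m$ is off throughout $(K-1,H+1)$, so $y_m\geq2\beta$ during $[K,H]$. In that period the perch is at least $R+\beta-\eps>R$ above the visitor's line. At $\tau=H$, the visitor is at horizontal distance at least $1.5$ from every other bird, and it stays so, since the others have no horizontal velocity. It is therefore isolated forever and the birds do not flock.

From now on, we assume that the root is false.

\subsection{The crossbar comes to rest}

We first record a consequence of~(\ref{energy}). Let the constant $c$ in the definition of $E$ be the mass-weighted mean of $u$. Suppose that the network is connected; in the continuous model, suppose that it is connected by edges of length at most $R-\delta/O^*(1)$. The squared spread of $u$ is at most $n\sum(u_i-u_j)^2$, summed over these edges. In the discrete model, the total mass is at most $nM\leq nT\delta$. In the continuous model, these edges have $\psi\geq\delta^\alpha/O^*(1)=1/O^*(T\delta)$. In both cases, over any period of length $t$ during which the hypothesis holds,
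\begin{equation}\label{decay}
E\ \text{ shrinks by a factor of }\ \exp\bigl(-t/O^*(T\delta)\bigr).
\end{equation}

\begin{lemma}\label{rest}
In the absence of the visitor, there is a number $\delta_0=\Omega(\delta w_m/m)$ such that, for $K+2\leq\tau<H$, the edges of length at most $R-\delta_0$ connect the crossbar, and $|u_i|\leq T^{-10}$ for all $i$.
\end{lemma}

\proof
Gate $m$ is always on, and every gate is constant after time $K-1$. During $[K,H]$, each $y_k$ is therefore within $O(\sqrt\eps)$ of a constant. For body $0$ and for the gates that are on, this constant is $0$. A gate that stays off has an input that stays on, so for it the constant is $A_k$, by (C2) and~(\ref{range}).

By (C1) and the symmetry of the forces,
$$\sum_k(y_k')^2=-\sum_kw_ky_k'+\frac12\sum_{k}\sum_if_{ik}\,(y_i'+y_k').$$
Now $y_i'+y_k'$ is the difference between the means of $u$ over upper bar $k$ and lower bar $i$. If a firm edge joins these bars, then $|y_i'+y_k'|\leq3e$.\footnote{The bound is $e$ in the continuous model. In the discrete one, $y_k'$ is the mean at the next step, and a mean changes by at most $e$ in one step.} Otherwise $f_{ik}\leq\eps$. Integrating and using Theorem~\ref{realize}(i), we find that
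$$\int_K^{K+1}\Bigl(e+\sum_k(y_k')^2\Bigr)\,d\tau=O^*(\sqrt\eps\,).$$
At some time in $[K,K+1]$, all the $|u_i|$ are thus $O^*(\eps^{1/4})$. By convexity, they remain so.

From $\tau=K+1$ on, (C1) gives $\sum_if_{ik}=w_k+O^*(\eps^{1/4})$ for every $k$. In particular $f_{kl}\leq2w_l$, so the contacts $\{k,l\}$ with $l>k$ contribute at most $4\kappa w_k$ to this sum. Hence some contact $\{i,k\}$, with $i<k$ or $i=k=0$, carries a force of at least $w_m/(2m)$. By Theorem~\ref{realize}(iii), its edges have length at most $R-\delta_0$. They attach both bars of index $k\geq1$ to bars of smaller index, and the two bars of index $0$ to each other. This proves connectivity.

The mean of $u$ is zero by symmetry. By~(\ref{decay}), $E$ shrinks by a factor of $\exp(-\delta^{-1/2})$ or better during $[K+1,K+2]$. Since $T$ and the total mass are $\delta^{-O(1)}$, the bound on $|u_i|$ follows.
\proofend

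\subsection{The visitor is caught}

Body $m$ is always low, so the perch stays at most $R-\beta/2$ above the visitor's line until they meet. There is thus a first time $t_0\in\bigl((K+2)T,(K+4)T\bigr]$ at which they are joined by an edge. Let $\xi(t)$ and $z(t)$ be the first and third coordinates of the vector from the visitor to the perch; the second coordinate is always zero. The two birds were out of range just before $t_0$, so $\xi(t_0)\geq\sqrt{\beta/2}-1/T\geq\beta$. Put $s(t)=\xi(t_0)-\xi(t)$.

In the discrete model, we call the visitor {\em attached} when its edge is present. In the continuous model, we put $t_1=t_0+c_0T\delta$, for a small constant $c_0>0$, and call it attached at time $t$ if $t\leq t_1$ or its edge has length at most $R-c_0\beta\delta/20$.

\begin{lemma}\label{drift}
Suppose that the visitor is attached during $[t_0,t)$. Between $t_0$ and $t$, the crossbar stays connected, and the vector joining any two birds travels a total distance of $O^*(\delta)$ horizontally and at most $T^{-9}$ vertically. If the visitor is attached forever, the birds flock.
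\end{lemma}

\proof
Let $\Gamma$ be the connected graph that Lemma~\ref{rest} provides at time $t_0$. Assume provisionally that the edges of $\Gamma$ keep a length of at most $R-\delta_0/2$, and that no edge appears except at contact pairs and between the visitor and the perch. Then $E$ is nonincreasing for each coordinate, and~(\ref{decay}) applies from $t_0$ on (from $t_1$ on, in the continuous model).

For the first coordinate, $E(t_0)$ is at most the mass of the visitor, which is the smallest mass of any bird. Each $u_i$ is thus within $O(1)\exp(-(t-t_0)/O^*(T\delta))$ of the mean. Summing over time and dividing by $T$ gives the horizontal bound. For the vertical coordinate, the same estimate holds with an extra factor of $O^*(\sqrt T)\,T^{-10}$, which gives the vertical bound.

A contact pair is vertical at $t_0$, so its length grows by at most $O^*(\delta^2)+T^{-9}<\delta_0/4$. All other pairs, apart from the visitor and the perch, have lengths that differ from $R$ by at least $0.05$ at time $t_0$. The provisional assumption is thus recovered with room to spare, and it persists by induction on the step or by continuity. The last claim follows from~(\ref{decay}).
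\proofend

Under the hypothesis of the lemma, $\xi(t)>0$. Consequently, if $s(t)\geq0$, then
\begin{equation}\label{hold}
\xi(t)^2+z(t)^2\leq R^2-\beta s(t)+3T^{-9}.
\end{equation}
It remains to show that the visitor never slides back. Let $p$ and $\hat p$ be $T$ times the first velocity coordinates of the visitor and the perch. At $t_0$, this quantity equals $1$ for the visitor and $0$ for all other birds, so it is never negative for any bird.

\medskip\noindent
$\bullet$ {\em The discrete model.}
Assume that the visitor is attached at steps $t_0,\ldots,t-1$. We have $p(t)-\hat p(t)=T(s(t)-s(t-1))$. Summing the visitor's updates gives
\begin{equation}\label{mom}
(1-\rho)p(t)+\rho\hat p(t)=1-\rho-\rho Ts(t).
\end{equation}
A direct computation shows that $Ts(t_0+1)=1-2\rho$. Let $t\geq t_0+2$. At step $t_0+2$, the visitor has $p=1-\rho-\rho(1-2\rho)$, while conservation of momentum bounds the value of every other bird by $2\rho$. By convexity, the left-hand side of~(\ref{mom}) is at most $p(t_0+2)$. So $Ts(t)\geq1-2\rho\geq1/2$ for all $t>t_0$ under our assumption, and~(\ref{hold}) shows that the visitor is attached at step $t$. By induction, it is attached forever.

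\medskip\noindent
$\bullet$ {\em The continuous model.}
Until $t_1$, the visitor's edge is shorter than $R$ by $O(c_0\delta)$ at most. Hence $p$ drops by $O(c_0^{\alpha+1}T\delta^{\alpha+1})=O(c_0^{\alpha+1})$, which is at most $1/4$ for small $c_0$. By conservation of momentum, the values of the other birds stay at most $1/4$. It follows that $s_1:=s(t_1)\geq c_0\delta/2$ and, by convexity, that $p(t)\leq p(t_1)$ for all $t\geq t_1$.

As long as $s\geq s_1/2$ after $t_1$, inequality~(\ref{hold}) keeps the length of the edge at most $R-c_0\beta\delta/10$, so the visitor remains attached by continuity. Suppose that there is a first time $t>t_1$ with $s(t)=s_1/2$. Define
$$\Psi(s)=\int_0^s\psi\Bigl(\sqrt{(\xi(t_0)-r)^2+z(t_0)^2}\,\Bigr)\,dr .$$
We have $\dot p=-T\psi\bigl(\sqrt{\xi^2+z^2}\,\bigr)\dot s$. By Lemma~\ref{drift}, $z$ stays within $T^{-9}$ of $z(t_0)$ and $\int|\dot s|\leq1$. Since $\psi$ is Lipschitz, $p=1-T\Psi(s)+O(T^{-8})$ throughout $[t_0,t]$. Therefore
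$$p(t)-p(t_1)\geq T\bigl(\Psi(s_1)-\Psi(s_1/2)\bigr)-O(T^{-8})=\Omega\bigl(T\delta\,(\beta\delta)^\alpha\bigr)-O(T^{-8})>0,$$
because $T\delta^{\alpha+1}=1$. This contradiction shows that the visitor is attached forever.

\medskip
In both models the birds flock, by Lemma~\ref{drift}. Theorem~\ref{hard} is proved.
\proofend

\section{The Lower Bound Proofs}\label{sec:lb}

\noindent{\bf A.}\
We prove Theorem~\ref{switches}(a). Three biased chains of birds serve as nearly inexhaustible stores of momentum, and together they drive a single bird around in a spiral.

Let $n$ be large, and put $L=\lfloor(n-1)/3\rfloor$, $\rho=\frac1{4n}$, $T=\lfloor n^{L/2}\rfloor$, and $\eta=1/(100T^2)$. Place one bird, the {\em rotor}, at the origin. Chains $1,2,3$ each consist of $L$ birds at unit spacing. They begin at $(R,0)$, $(0,R)$, $(-1,0)$, respectively, and point away from the origin. Leftover birds are put at rest far away. We count the rotor as bird $0$ of each chain. Bird $l$ of a chain gives weight $1/4$ to bird $l+1$, and all other weights equal $\rho$. We measure velocities in units of $\eta$. The rotor starts at rest, and the chains start with velocities
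$$V_1=(0,2),\qquad V_2=(-2,0),\qquad V_3=(1,-1).$$

During the first $T$ steps, only the edges from the rotor to chains $1$ and $2$ can switch. For $j=1,2$, put $\sigma_j=1$ if the edge to chain $j$ is present and $\sigma_j=-1$ otherwise. Let $\eta\xi_j$ be the $j$-th coordinate of the displacement of the rotor relative to bird $1$ of chain $j$. The other coordinate is at most $4\eta T$ in absolute value, so the distance between the two birds lies between $R-\eta\xi_j$ and $R-\eta\xi_j+\eta$. Hysteresis can stretch an edge beyond $R$ by at most $Tn^{-n}\leq\eta$. With or without it,
\begin{equation}\label{sign}
\sigma_j\xi_j\geq-1 .
\end{equation}

The far ends of the chains are almost unaffected by the rotor. Fix a chain and a coordinate, and let $d_l$ be the velocity of bird $l$ minus that of bird $l+1$. Put $d_L=0$, and put $d_0=0$ when the chain is detached. For $1\leq l<L$,
$$d_l(t+1)=(\tfrac34-\rho)\,d_l(t)+\tfrac14d_{l+1}(t)+\rho\,d_{l-1}(t).$$
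Since $|d_0|\leq4$, induction on $t$ gives $|d_l|\leq4n^{-l}$. The velocity of bird $L$ of chain $j$ thus changes by at most $n^{-L}$ per step in each coordinate, and it stays within $O(1/T)$ of $V_j$.

Call a {\em phase} a maximal period in $[0,T]$ during which the network is constant. Consider the random walk defined by the transition matrix of a phase, started at bird $i$ and stopped at the far end of a chain. Let $h_i$ be the expectation of $V_j$, where $j$ is the chain in which it stops. After $t$ steps of the phase, the velocity of bird $i$ differs from $h_i$ by $O(1/T)$ plus a constant times the probability that the walk lasts more than $t$ steps. The walk drifts outward at a rate bounded below, and chain $3$ is always attached, so its expected duration is $O(n)$. The deviations from $h_i$ therefore add up to $O(n)$ over the whole phase.

Let $D\leq3$ be the number of attached chains. By symmetry, the value of $h$ at the rotor is the average of their vectors $V_j$, which equals $(-\sigma_2,\sigma_1)/D$. Let $\pi_j\geq1/2$ be the probability that the walk from bird $1$ of chain $j$ stops without visiting the rotor. For $j=1,2$, the $j$-th coordinate of $V_j$ is zero, so the steady rate of change of $\xi_j$ is $\pi_j$ times the $j$-th coordinate of $(-\sigma_2,\sigma_1)/D$. Put $Y_j=\sigma_j\xi_j/\pi_j$. Over $t$ steps of a phase, $Y_1$ and $Y_2$ change by
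$$-\sigma_1\sigma_2\,t/D+O(n)\qquad\text{and}\qquad\sigma_1\sigma_2\,t/D+O(n),$$
respectively. When $\sigma_j$ flips, (\ref{sign}) forces $\xi_j=O(1)$, so each $Y_j$ changes by $O(1)$ from one phase to the next. During the $k$-th phase we thus have $Y_1+Y_2=O(nk)$. By~(\ref{sign}), $Y_j\geq-2$, so both are $O(nk)$. One of them decreases at a rate of at least $1/3$, up to the error $O(n)$, so the phase lasts $O(nk)$ steps. Covering $T$ steps therefore takes $\Omega(\sqrt{T/n}\,)=n^{n/12-O(1)}$ phases.
\proofend

\bigskip\noindent{\bf B.}\
We prove Theorem~\ref{switches}(b). Keep only the part of the circuit of Lemma~\ref{qbf} that produces $S_q$, so that $S_q$ is the last gate $m$, and put $H=\ell_0+2$. By~(\ref{cantor}), there are $O(q)$ gates and, when they are numbered stage by stage, each input precedes its gate by $O(1)$ places. The free contact system can thus be laid out with $B=O(1)$ and $L=0$, which takes $O(q)$ identical birds. We choose $q=\Omega(n)$ so that at most $n$ birds are needed, and put the leftover ones at rest far away. Since $w_m=2^{-O(n^2)}$, Theorems~\ref{realize} and~\ref{track} apply as soon as $1/\rho$ (or $T$, in the continuous model) is at least $2^{cn^2}$.

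Let $(a,a+3)$ be one of the $2^q$ intervals displayed by $S_q$. During $[a+1,a+2]$, body $m$ is low and its inputs are high, so its input contacts are slack. Its only other contact is its floor. If the edge of the floor were absent throughout this period, then $y_m$ would drop by $w_m-O(m\eps)$, by Theorem~\ref{realize}(ii). This is impossible, since $-\zeta\leq y_m\leq\sqrt\eps$. So the edge is present at some time in $[a+1,a+2]$. At time $a+4$, body $m$ is high, its floor is slack, and the edge is absent. Its two birds therefore meet and separate at least $2^q=2^{\Omega(n)}$ times.
\proofend

\begin{thebibliography}{99}

\bibitem{APR} Adler, I., Papadimitriou, C., Rubinstein, A. {\em On simplex pivoting rules and complexity theory}, Proc. IPCO, 2014.

\bibitem{BI} Burago, D., Ivanov, S. {\em Examples of exponentially many collisions in a hard ball system}, Ergodic Theory Dynam. Systems 41 (2021).

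\bibitem{total} Chazelle, B. {\em The total $s$-energy of a multiagent system}, SIAM J. Control Optim. 49 (2011), 1680--1706.

\bibitem{birds} Chazelle, B. {\em The convergence of bird flocking}, J. ACM 61 (2014), 21:1--35; arXiv:0905.4241.

\bibitem{bits} Chazelle, B. {\em How many bits can a flock of birds compute?}, Theory of Computing 10 (2014).

\bibitem{influence} Chazelle, B. {\em Diffusive influence systems}, SIAM J. Comput. 44 (2015).

\bibitem{sharp} Chazelle, B. {\em A sharp bound on the $s$-energy and its applications to averaging systems}, IEEE Trans. Automatic Control 64 (2019), 4385--4390; arXiv:1802.01207.

\bibitem{CK} Chazelle, B., Karntikoon, K. {\em The $s$-energy and its applications}, arXiv:2410.22341, 2024.

\bibitem{CS} Cucker, F., Smale, S. {\em Emergent behavior in flocks}, IEEE Trans. Automatic Control 52 (2007), 852--862.

\bibitem{FS} Fearnley, J., Savani, R. {\em The complexity of the simplex method}, Proc. STOC, 2015.

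\bibitem{HKPZ} Ha, S.-Y., Kim, J., Park, J., Zhang, X. {\em Complete cluster predictability of the Cucker--Smale flocking model on the real line}, Arch. Ration. Mech. Anal. 231 (2019).

\bibitem{HaLiu} Ha, S.-Y., Liu, J.-G. {\em A simple proof of the Cucker--Smale flocking dynamics and mean-field limit}, Commun. Math. Sci. 7 (2009).

\bibitem{JLM} Jadbabaie, A., Lin, J., Morse, A.S. {\em Coordination of groups of mobile autonomous agents using nearest neighbor rules}, IEEE Trans. Automatic Control 48 (2003), 988--1001.

\bibitem{KM} Klee, V., Minty, G.J. {\em How good is the simplex algorithm?}, in Inequalities III, Academic Press, 1972.

\bibitem{Qiu} Qiu, H. {\em Example of exponential many collisions of identical hard disks in the plane}, arXiv:2610.14282, 2026.

\bibitem{SM} Stockmeyer, L.J., Meyer, A.R. {\em Word problems requiring exponential time}, Proc. STOC, 1973.

\bibitem{Vicsek} Vicsek, T., Czir\'ok, A., Ben-Jacob, E., Cohen, I., Shochet, O. {\em Novel type of phase transition in a system of self-driven particles}, Phys. Rev. Lett. 75 (1995), 1226--1229.

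\end{thebibliography}

\end{document}
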